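# Sample Complexity of Reinforcement Learning with Memory Vectors for Generalized Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**—This letter studies how many samples are needed to optimize the reward of Oura, Sakakibara, and Ushio, which uses a memory vector to record visits to the $n$ accepting sets of a generalized Büchi automaton. The system is an unknown Markov decision process with state set $S$ and action set $A$, $|A|\ge2$, accessed through a generative model. Let $H$ be the effective horizon and $\varepsilon\le1$ the accuracy. For $C\log(|S||A|)\le n\le\min\{|S|,H\}/C$, where $C$ is an absolute constant, we obtain bounds that match up to logarithmic factors. With disjoint accepting sets, the complexity is $|S||A|H^2(H+n^2)/\varepsilon^2$. The exponentially large memory is therefore as cheap as a fixed visiting order exactly when $H$ is at least of order $n^2$. If a transition may lie in two accepting sets, the complexity rises to $|S||A|nH^3/\varepsilon^2$. In that case, paying for each newly visited set restores the smaller rate.

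**Index Terms**—Reinforcement Learning, Linear Temporal Logic, Generalized Büchi Automata, Sample Complexity.

## I. Introduction

Reinforcement learning (RL) can synthesize a controller for a linear temporal logic (LTL) specification without knowing the transition probabilities of the system. The specification is translated into an automaton, and its acceptance condition is turned into a reward [2]–[4].

A generalized Büchi condition requires repeated visits to $n$ accepting sets. A counter with $n$ values can check it, but only by imposing a visiting order. Oura, Sakakibara, and Ushio [1] instead store the sets visited in the current round and reward every transition that visits a new one. This memory vector has $2^n-1$ values. They expect its denser rewards to improve sample efficiency [1, Remark 1], and they support this with an experiment for $n=2$.

For a Markovian reward, the sample complexity under a generative model is $\tilde\Theta(|S||A|H^3/\varepsilon^2)$ [5], [6]. When the reward has a known memory, samples can be shared among the memory values [8]. This leads to the regret bounds of Bourel et al. [9] and Lin and Zhang [10]. The leading term in [10] is multiplied by the logarithm of the memory size, which here is of order $n$. A logarithm of the number of rewards is known to be unavoidable when many rewards must be handled at once [11], [12]. These results do not determine the cost of the single reward in [1] from a single initial state.

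In this letter, we determine that cost in the parameter range stated in the abstract. For disjoint accepting sets, we split the optimal value into a large part that ignores the memory and a small part that depends on it. Only the small part pays for the memory size. This improves on the union bound over memory values by a factor of up to $n$, apart from logarithms. An example shows that the remaining term $n^2H^2$ is necessary. A variant shows that overlaps of just two sets destroy the improvement, unless the reward is modified.

Section II fixes the model. Section III proves the upper bounds. Section IV constructs the examples that match them.

*Notations:* $[n]=\{1,\dots,n\}$. The constants in $O$ and $\Omega$ are absolute. A tilde hides factors polylogarithmic in $|S|$, $|A|$, $H$, $1/\varepsilon$, and the number of states of the automaton before augmentation.

## II. Preliminaries

### A. Markov Decision Process

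**Definition 1.** A labeled Markov decision process (MDP) $M$ has finite sets $S$ and $A$, an initial state, transition probabilities $P(s'|s,a)$, and a set of atomic propositions $L(s,a,s')$ for each transition. The available actions may depend on the state. Policies may be randomized and history dependent. A *positional* policy chooses one action for each state.

Fix a discount factor $\gamma\in[1/2,1)$ and let $H=1/(1-\gamma)$. Consider any finite MDP with states $q$ and rewards in $[0,1]$. Let $V^\pi$ be the expected discounted reward of $\pi$, and let $V^*,Q^*$ be the optimal value functions. Some positional policy $\pi^*$ is optimal at every state. By telescoping, every policy satisfies

$$V^*(q_0)-V^\pi(q_0)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\big(V^*(q_t)-Q^*(q_t,a_t)\big).\tag{1}$$

We call the nonnegative number $V^*(q)-Q^*(q,a)$ the *gap* of $a$ at $q$.

### B. Linear Temporal Logic and Automata

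Let $B$ be a transition-based limit-deterministic generalized Büchi automaton with state set $X$ and $n$ accepting sets. As in [1], [3], it is deterministic except for silent transitions, which are not accepting. We make it complete by adding a rejecting sink if needed.

The product $M\otimes B$ has states $y=(s,x)$, and the silent transitions are additional actions. It has at most $\Lambda=|S||X|(|A|+|X|)$ state-action pairs.

**Definition 2.** The *marks* of a transition of $M\otimes B$ are the indices of the accepting sets containing it. For $1\le\Delta\le n$, the product has *overlap at most $\Delta$* if no transition has more than $\Delta$ marks. For $\Delta=1$ we call the accepting sets *disjoint*.

The robot example in [1] has disjoint accepting sets in this sense. Our lower bounds use $\varphi_n=\bigwedge_{i=1}^n\mathbf{GF}a_i$, which says that each proposition $a_i$ holds infinitely often. With the one-state automaton for $\varphi_n$, a transition has mark $i$ exactly when its label contains $a_i$.

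**Definition 3.** A *memory vector* is a set $v\subsetneq[n]$, initially empty. A transition with mark set $\mu$ changes it to $v\cup\mu$, unless this union is $[n]$, in which case it is *reset* to $\emptyset$. On the augmented product, with states $q=(y,v)$, define

$$R=\mathbf 1\{\mu\setminus v\ne\emptyset\},\qquad R_\Delta=|\mu\setminus v|/\Delta .$$

The *fixed-order reward* $R_{\rm ord}$ uses a counter $i\in[n]$, initially $1$. When $i\in\mu$, it pays $1$ and advances the counter cyclically.

The reward $R$ is that of [1], with $r_p=1$. For disjoint accepting sets, $R=R_1$. For overlap at most $\Delta$, we have $R/\Delta\le R_\Delta\le R$, so the two rewards are positive on the same transitions.

**Definition 4.** A *learner* knows everything except $P$. A *query* $(s,a)$ returns an independent sample from $P(\cdot|s,a)$. The learner makes at most $N$ adaptive queries and outputs a policy $\pi$. It is *$\varepsilon$-correct* on a class of instances if, on each of them, $V^*-V^\pi\le\varepsilon$ at the initial state with probability at least $9/10$. The *sample complexity* is the least $N$ for which such a learner exists.

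## III. Sample-Efficient Synthesis of Control Policy

We first show that the memory vector changes the optimal value by at most the reward for one round.

**Proposition 1.** Suppose that the overlap is at most $\Delta$ and the reward is $R_\Delta$. Put

$$b=n/\Delta,\qquad g(y)=V^*(y,\emptyset),\qquad u(y,v)=V^*(y,v)-g(y).$$

Then $|u|\le b$, and $g(y)\ge\gamma\,\mathbb E[g(y')\mid y,a]$ for every available action $a$.

*Proof:* Record the number $k$ of resets together with $v$. Write $(k,v)\preceq(k',v')$ if $k<k'$, or if $k=k'$ and $v\subseteq v'$.

Reading the same mark set preserves this order. If $k<k'$, the first pair advances at most to $(k+1,\emptyset)\preceq(k',v')$, and the second never moves backward. If $k=k'$, a reset of the first forces a reset of the second, and inclusion is preserved when neither resets.

The height $nk+|v|$ is monotone in this order, and each transition increases it by $|\mu\setminus v|$. Fix a path of $M\otimes B$, and let $C_t(v)$ be the total reward of its first $t$ transitions with initial memory $v$. Since $(0,\emptyset)\preceq(0,v)\preceq(1,\emptyset)$,

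$$C_t(\emptyset)\le C_t(v)+|v|/\Delta\le C_t(\emptyset)+b .$$

The discounted reward is $(1-\gamma)\sum_t\gamma^tC_{t+1}(v)$. Take expectations, and then suprema over history-dependent policies of $M\otimes B$. This gives

$$-|v|/\Delta\le u(y,v)\le b-|v|/\Delta,\tag{2}$$

and hence $|u|\le b$.

A transition from $(y,\emptyset)$ to $(y',v')$ has reward at least $|v'|/\Delta$. By (2), $R_\Delta+\gamma V^*(y',v')\ge\gamma g(y')$. The Bellman equation now gives the second claim. ∎

For a function $f$ of the augmented state and a transition $q\to q'$, put $D_f=\gamma f(q')-f(q)$. We write $P$ for the one-step expectation given $(q,a)$, and $P_*$ for that expectation at $a=\pi^*(q)$. Let $G=\sum_{t\ge0}\gamma^tP_*^t$. This operator is monotone, $G1=H$, and $G(f-\gamma P_*f)=f$. We regard $g$ as a function of $q$ that ignores $v$.

The next lemma refines the total-variance argument of [5].

**Lemma 1.** For any reward in $[0,1]$, $GP_*D_{V^*}^2\le2H^2$. Under the assumptions of Proposition 1,

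$$GP_*D_g^2\le2H^2,\qquad GP_*D_u^2\le4bH .$$

*Proof:* Let $\rho_f=f-\gamma P_*f$. Since $D_f^2=\gamma^2f(q')^2-f(q)^2-2f(q)D_f$,

$$P_*D_f^2\le\gamma P_*f^2-f^2+2\|f\|_\infty|\rho_f| .$$

Applying $G$ gives $GP_*D_f^2\le2\|f\|_\infty G|\rho_f|$.

The function $\rho_{V^*}$ is an expected reward, so it is nonnegative. By Proposition 1, $\rho_g\ge0$ as well. Hence $G|\rho_{V^*}|=V^*\le H$ and $G|\rho_g|=g\le H$. Finally, $\rho_u=\rho_{V^*}-\rho_g$ gives $G|\rho_u|\le2H$. ∎

We use these estimates in the monotone value iteration of [6], with the truncation of [7]. The new step is to estimate two parts of the Bellman error at different confidence levels.

Consider any known deterministic memory with $m$ values on top of $M\otimes B$, with a known reward $r\in[0,1]$. Let $\mathcal T_\pi$ be the Bellman operator of a positional policy $\pi$. Call $(V,\pi)$ an *$\alpha$-certificate* if

$$0\le V\le\mathcal T_\pi V,\qquad V^*-V\le\alpha .$$

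Iterating $\mathcal T_\pi$ shows that a certificate satisfies $V\le V^\pi\le V^*$. For $0<\varepsilon\le1$, put

$$J=\lceil\log_2(H/\varepsilon)\rceil,\qquad \ell_1=\ell=\ln(60\Lambda J),\qquad \ell_2=\ell+\ln m .$$

**Lemma 2.** Let $(V_0,\pi_0)$ be an $\alpha$-certificate with $0<\alpha\le H$. Suppose that $r+D_{V_0}=Z_1+Z_2$, where the $Z_i$ are known functions of the transition and $Z_1$ does not depend on the memory. Suppose also that known numbers $\beta_i>0$ satisfy

$$|Z_i|\le4\beta_i,\qquad GP_*Z_i^2\le15H\beta_i .\tag{3}$$

Then, with probability at least $1-1/(10J)$, an $\alpha/2$-certificate is obtained from

$$O\Big(|S||A|H^2\Big[\frac{\ell_1\beta_1+\ell_2\beta_2}{\alpha^2}+\ell_2\Big]\Big)$$

queries.

*Proof:* A *batch of size $N'$* consists of $N'$ queries to each pair of $M$. It supplies $N'$ independent successors for every augmented pair $(q,a)$, since silent actions have known successors. Different pairs share samples, and we use no independence between them.

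*1) Initial estimate.* Put $\lambda_i=\alpha/(2000H\beta_i)$. Draw a batch of size $N_1=\lceil\max_i64H\ell_i/(\lambda_i\alpha)\rceil$, with empirical mean $\hat P$. In the style of Catoni [15], define

$$\hat z_i=\hat P[Z_i-\lambda_iZ_i^2]-\frac{\ell_i}{\lambda_iN_1}.$$

For $|x|\le1/2$, we have $e^{x-x^2}\le1+x$ and $e^{x^2-x}\le1-x+4x^2$. Apply these with $x=\lambda_iZ_i$, multiply over the samples, and use Markov's inequality. For each fixed $(q,a)$, with probability at least $1-2e^{-\ell_i}$,

$$0\le PZ_i-\hat z_i\le\xi_i:=4\lambda_iPZ_i^2+\frac{2\ell_i}{\lambda_iN_1}.\tag{4}$$

Let $\xi=\xi_1+\xi_2$ and $\xi_*(q)=\xi(q,\pi^*(q))$. By (3) and the choice of $N_1$, each of the four terms of $G\xi_*$ is at most $\alpha/32$. Thus $G\xi_*\le\alpha/8$.

*2) Iteration.* Let $T=\lceil2H\rceil$, $N_2=\lceil128T\ell_2\rceil$, and $h_0=0$. For $t=0,\dots,T-1$, set

$$
\begin{aligned}
Q_t&=V_0+\hat z_1+\hat z_2+\gamma h_t-\alpha/(16H),\\
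V_{t+1}&=\max\big\{V_t,\ \min\{\max_aQ_t,\ V_t+\alpha/H\}\big\},\\
h_{t+1}&=h_t+\hat P_t(V_{t+1}-V_t),
\end{aligned}
$$

where $\hat P_t$ uses a fresh batch of size $N_2$. At states where the value increases, let $\pi_{t+1}$ maximize $Q_t$. Elsewhere, let $\pi_{t+1}=\pi_t$.

Fix $(q,a)$. The error $h_t-P(V_t-V_0)$ is a martingale. Each of the $TN_2$ samples contributes an increment whose conditional range has length at most $\alpha/(HN_2)$. By the maximal Azuma–Hoeffding inequality, the absolute error stays at most $\alpha/(16H)$, except with probability $2e^{-N_2/(128T)}\le2e^{-\ell_2}$.

There are at most $\Lambda$ distinct events (4) for $i=1$, and at most $\Lambda m$ events of each of the other two kinds. The total failure probability is therefore at most $6\Lambda e^{-\ell}=1/(10J)$. Outside this failure event, for all $t$, $q$, and $a$,

$$0\le P[r+\gamma V_t]-Q_t\le\xi+\alpha/(8H).\tag{5}$$

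*3) Correctness.* The inequality $V_t\le\mathcal T_{\pi_t}V_t$ is preserved. Where the value increases, (5) gives $V_{t+1}\le\mathcal T_{\pi_{t+1}}V_t\le\mathcal T_{\pi_{t+1}}V_{t+1}$. Elsewhere, the value and the action are unchanged, and monotonicity suffices.

Let $\Xi=G(\xi_*+\alpha/(8H))$, so that $0\le\Xi\le\alpha/4$. By the update rule and (5),

$$V^*-V_{t+1}\le\max\Big\{\gamma P_*(V^*-V_t)+\xi_*+\frac{\alpha}{8H},\ \ V^*-V_t-(1-\gamma)\alpha\Big\}.$$

Induction gives $V^*-V_t\le\gamma^t\alpha+\Xi$. Since $\gamma^T\le1/4$, the pair $(V_T,\pi_T)$ is an $\alpha/2$-certificate. We used at most $|S||A|(N_1+TN_2)$ queries. ∎

**Theorem 1.** Let $0<\varepsilon\le1$. In each case below, there is an $\varepsilon$-correct learner whose output is positional on the augmented product.

1. For overlap at most $\Delta$ and reward $R_\Delta$, the number of queries is
$$O\Big(|S||A|H^2\Big[\frac{\ell H+(n+\ell)n/\Delta}{\varepsilon^2}+(n+\ell)J\Big]\Big).$$
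2. For any known deterministic memory with $m$ values and known rewards in $[0,1]$, the number of queries is $O\big(|S||A|(\ell+\ln m)H^3/\varepsilon^2\big)$.

*Proof:* The zero function with any positional policy is an $H$-certificate. Apply Lemma 2 with fresh samples for $\alpha=H,H/2,\dots,H/2^{J-1}$. The total failure probability is at most $1/10$, and the values $\alpha^{-2}$ sum to $O(\varepsilon^{-2})$. It remains to verify (3).

1) Let $g_0(y)=V_0(y,\emptyset)$ and $u_0=V_0-g_0$. Take

$$Z_1=D_{g_0},\quad Z_2=R_\Delta+D_{u_0},\quad\beta_1=H+\alpha^2,\quad\beta_2=b+\alpha^2 .$$

Since $0\le V^*-V_0\le\alpha$, we have $|D_{g_0}-D_g|\le\alpha$ and $|D_{u_0}-D_u|\le2\alpha$. Moreover, $|Z_1|\le H$ and $|Z_2|\le1+2b+2\alpha\le4\beta_2$, because $b\ge1$. Lemma 1 gives

$$GP_*Z_1^2\le4H^2+2\alpha^2H,\qquad GP_*Z_2^2\le3(H+4bH+4\alpha^2H).$$

Thus (3) holds, and the query bound follows from $\ln m\le n$.

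2) Take $Z_1=0$, $Z_2=r+D_{V_0}$, and $\beta_1=\beta_2=H+\alpha^2$. Then $|Z_2|\le1+H$ and $GP_*Z_2^2\le3(H+2H^2+\alpha^2H)$, so (3) holds. The term containing $J$ is absorbed because $J=O(H/\varepsilon^2)$. ∎

Part 2 is the routine union bound over memory values, and it gives $\tilde O(|S||A|nH^3/\varepsilon^2)$ for $R$. Part 1 lowers this to $\tilde O(|S||A|H^2(H+n^2)/\varepsilon^2)$ when the accepting sets are disjoint.

## IV. Example

We now construct MDPs for $\varphi_n$ that attain these bounds. Throughout this section, $0<\varepsilon\le2$ and

$$|A|\ge2,\qquad C\log(|S||A|)\le n\le\min\{|S|,H\}/C,\tag{6}$$

where $C$ is a sufficiently large absolute constant.

We borrow slow exits from [5] and perturbed uniform distributions from [13]. Choosing one mark from each pair is familiar from generalized reachability games [14]. Here these choices write a prediction into the memory vector, and a reset checks the prediction.

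Let $K=\lfloor n/6\rfloor$. Name $2K$ of the marks $(j,\sigma)$, with $j\in[K]$ and $\sigma=\pm1$. These are the *test marks*, and the others are *spare*.

Let $d_S=\lfloor\log_2(|S|/4)\rfloor$, $d_A=\lfloor\log_2|A|\rfloor$, and $d=d_S+d_A$. Put $\delta=6000\varepsilon/H$. By (6),

$$2^d\ge|S||A|/16,\qquad d\le K/2,\qquad6\delta K\le1 .$$

The unknown parameters are signs $\theta_{z,j}$, for $z\in\{\pm1\}^d$ and $d<j\le K$. Define $\psi_{z,j}=z_j$ for $j\le d$, and $\psi_{z,j}=\delta\theta_{z,j}$ for $j>d$.

From the initial state, the MDP runs the following *test*.

1. It emits the spare marks, one per step.
2. For $j=1,\dots,K$, it emits $(j,-w_j)$. The sign $w_j$ is a fair coin for $j\le d$, and it is chosen by the agent for $j>d$. The missing marks are now exactly the $(j,w_j)$. We call $(w_1,\dots,w_d)$ the *address*.
3. The agent descends an unmarked binary tree of depth $d_S$. Each leaf has $2^{d_A}$ actions, and the leaf-action pairs are indexed by $z\in\{\pm1\}^d$. Under $z$, the state stays at the leaf, with no mark, with probability $1-p$. With probability
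$$p\,\frac{1+\sigma\psi_{z,j}}{2K},$$
it moves to the exit state $(j,\sigma)$ and emits that mark.
4. From any exit state, for $i=1,\dots,K-1$, the agent selects and emits one of the four marks $(i,\pm1)$, $(i+1,\pm1)$. Each selection takes two binary steps, the first of which is unmarked.

If the exit mark is new, the agent can collect the other $K-1$ missing marks. The memory then resets at the last step, and we say that the test is *passed*. If the exit mark is old, the test cannot be passed. After any failed test, the memory contains all spare marks and lacks a test mark.

A *sweep* emits a set of marks one per step in a fixed order, except that the two marks of each test pair are consecutive and ordered by a fair coin. The test is followed by one of two tails.

- **Disjoint tail, with $p=1/n$.** Fix a spare mark $\#$. Emit $\#$, sweep the other $n-1$ marks twice, and emit $\#$. The last step returns to the initial state.
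- **Overlapping tail, with $p=1/H$.** Fix a set $U$ of $\lfloor n/3\rfloor$ spare marks. Repeat the following cycle of length $n$ forever.
  - (i) Sweep the test marks.
  - (ii) Sweep the spare marks outside $U$, attaching a different mark of $U$ to each of the first $|U|$ steps.
  - (iii) Sweep $U$.

The overlaps are one and two, respectively. Each MDP needs at most $|S|/2+O(n)\le|S|$ states, and we pad it with unreachable states. Every policy satisfies $\varphi_n$ almost surely.

Let $F_j^+$ be the value of $R+\gamma V^*(q')$ on the exit transition with the new mark $(j,w_j)$. Let $F_j^-$ be the corresponding value for the old mark $(j,-w_j)$.

**Lemma 3.** For fixed $\theta$, the numbers $F_j^\pm$ do not depend on $w$ or $z$. The difference $\Gamma_j=F_j^+-F_j^-$ lies in $[\Gamma,6\Gamma]$, where $\Gamma=n/2$ for the disjoint tail and $\Gamma=H/6$ for the overlapping tail.

*Proof:* Consider the disjoint tail. After a pass, the memory resets at the end of the first sweep and at the final $\#$. After a failure, it resets during the first sweep and then exactly once more, at the final $\#$. In both cases, the process returns to the initial state with empty memory at the same time, at most $3n$ steps after the exit. The subsequent rewards therefore cancel in $\Gamma_j$.

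The test and tail together pay $3n$ after a pass and $2n$ after a failure. Of this, $n-K$ is paid before the exit. Since $H\ge18n$,

$$3n\ge\Gamma_j\ge\gamma^{3n}(2n+K)-(n+K)\ge n-9n^2/H\ge n/2 .$$

Now consider the overlapping tail. After a pass, the resets occur at the ends of block (ii), and every step is rewarded.

After a failure, a reset occurs during block (i). At the end of that block, the memory lacks the test mark that caused the reset. Block (ii) then adds all spare marks without a reset, so block (iii) earns nothing. The memory again contains all spare marks and lacks a test mark. Hence block (iii) is never rewarded.

Measured from the start of the tail, these unrewarded steps have discounted weight at least $|U|\gamma^n/(1-\gamma^n)\ge\gamma^nH/4$. The exit and stage 4 take $2K-1$ steps and pay at most $K$. Thus

$$H\ge\Gamma_j\ge\gamma^{2n}H/4-K\ge H/6 .$$

Finally, stage 4 and both tails are invariant under exchanging the two marks of any test pair. The disjoint tail always ends in the same augmented state, and the overlapping tail never ends. This proves independence of $w$. Nothing in stage 4 or the tails depends on $z$. ∎

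### Results

**Theorem 2.** Assume (6) and $0<\varepsilon\le2$. For the specification $\varphi_n$, an $\varepsilon$-correct learner needs the following numbers of queries.

1. $\Omega(|S||A|n^2H^2/\varepsilon^2)$ for $R$ with disjoint accepting sets.
2. $\Omega(|S||A|nH^3/\varepsilon^2)$ for $R$ with overlap at most two.
3. $\Omega(|S||A|H^3/\varepsilon^2)$ for each of $R$ and $R_{\rm ord}$ with disjoint accepting sets.

These bounds allow randomized, history-dependent output policies.

*Proof of 1) and 2):* Use the disjoint and the overlapping tail, respectively.

*Gap of a wrong sign.* Conditional on an exit under $z$, the expected value of $R+\gamma V^*(q')$ is

$$f(w,z)=\frac1{2K}\sum_{j=1}^K\big(F_j^++F_j^-+\Gamma_jw_j\psi_{z,j}\big).$$

The optimal value at the root of the tree is therefore $\gamma^{d_S}\kappa\max_zf(w,z)$, where $\kappa=p/(1-\gamma+\gamma p)\ge1/2$.

Replacing the address by any other $z$ loses at least $\Gamma/K$ in the terms $j\le d$. It gains at most $6\delta\Gamma\le\Gamma/K$ in the other terms. Hence the address maximizes $f(w,\cdot)$ for every $w$.

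Call a choice $w_j$ with $j>d$ *wrong* if $w_j\ne\theta_{z,j}$, where $z$ is the address. Every step of stage 2 pays $1$, so a wrong choice has gap

$$\gamma^{K-j+1+d_S}\kappa\,\delta\Gamma_j/K\ge\delta\Gamma/(4K).\tag{7}$$

*Loss of a policy.* Let $I=\lfloor H/(10n)\rfloor$ for the disjoint tail, and let $I=1$ for the overlapping tail. In both cases, $\Gamma I\ge H/40$.

For $e\le I$, let $t_{e,j}$ be the time at which $w_j$ is chosen in the $e$-th test. The exit probability is always $p$. We may therefore draw the waiting times at the leaves in advance, independently of $\theta$ and the policy, and they determine $t_{e,j}$.

A test with its disjoint tail lasts at most $5n$ steps on average, and $t_{1,j}\le n$ for either tail. Thus $\mathbb E\gamma^{t_{e,j}}\ge1-\mathbb Et_{e,j}/H\ge1/2$. Define

$$\mathrm{err}(\theta,\pi)=\frac{\sum_{e\le I}\sum_{j>d}\mathbb E_\theta^\pi\big[\gamma^{t_{e,j}}\mathbf 1\{w_j\text{ is wrong in test }e\}\big]}{\sum_{e\le I}\sum_{j>d}\mathbb E\gamma^{t_{e,j}}}\in[0,1].$$

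The denominator is at least $IK/4$. By (1) and (7), the loss at the initial state satisfies

$$V^*-V^\pi\ge\frac{\delta\Gamma I}{16}\,\mathrm{err}\ge\frac{\delta H}{640}\,\mathrm{err}.\tag{8}$$

*Information about the signs.* Draw $\theta$ uniformly. Fix $e$ and $j$, and condition on the waiting times. Consider the transcript formed by the learner's queries and the run of its policy before test $e$. The address in test $e$ is uniform and independent of this transcript and of $\theta$. Given the address, $w_j$ is a randomized function of the transcript.

Flip one sign $\theta_{z,j}$. The Kullback–Leibler divergence contributed by a query to $z$ is

$$\frac{p\delta}{K}\ln\frac{1+\delta}{1-\delta}\le\frac{3p\delta^2}{K}.$$

An exit under $z$ during the run contributes at most $3\delta^2/K$, and other observations contribute nothing. By the chain rule, the divergence between the two transcript laws, averaged over $\theta$ and $z$, is at most

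$$\frac{3\delta^2(pN+I)}{K2^d}.$$

Suppose that this is at most $1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$. Hence $w_j$ is wrong with probability at least $1/4$.

Averaging gives $\mathbb E\,\mathrm{err}\ge1/4$, so $\Pr(\mathrm{err}\ge1/8)\ge1/7$. By (8), for some $\theta$ the loss is at least $\delta H/5120>\varepsilon$ with probability at least $1/7$. This contradicts $\varepsilon$-correctness.

Consequently, $pN+I>K2^d/(6\delta^2)$. For large $C$, we have $I\le H\le1/(12\delta^2)$. It follows that

$$N\ge\frac{K2^d}{12p\delta^2}=\Omega\Big(\frac{n|S||A|H^2}{p\,\varepsilon^2}\Big).$$

Substituting $p=1/n$ and $p=1/H$ proves 1) and 2).

*Proof of 3):* We adapt the standard example of [5], now with $\delta=1000\varepsilon/H\le1/4$. A *fast* cycle emits $1,\dots,n$ in order. A *slow* cycle inserts an unmarked step after each mark. All other transitions are unmarked. Under both rewards, the cycles have values $H$ and $H/(1+\gamma)$.

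The initial state moves uniformly to one of $\nu=\lfloor|S|/2\rfloor$ waiting states. At a waiting state, every action leaves with probability $1/H$ and then enters either cycle with equal probability. There is one exception. Independently with probability $1/2$, each waiting state has a uniformly chosen *good* action, whose conditional probability of entering the fast cycle is $1/2+\delta$.

Missing a good action has gap $\delta\gamma^2/(1+\gamma)\ge\delta/6$. The expected discounted waiting time is $\gamma/(1-\gamma^2)\ge H/3$. Let $\mathrm{err}$ be the fraction of this time in which a good action exists and is missed. By (1), the loss is at least $\delta H\,\mathrm{err}/18$. Waiting reveals no information about the good actions.

Compare the law of the queries given that $s$ has no good action with the law given that $a$ is good at $s$. Each query to $(s,a)$ contributes divergence at most $4\delta^2/H$. The first condition has probability $1/2$, so it at most doubles the expected number of such queries. The divergence, averaged over $(s,a)$, is thus at most $8\delta^2N/(H\nu|A|)$.

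If this is at most $1/8$, Pinsker's inequality shows that an existing good action is played with average probability at most $1/|A|+1/4\le3/4$. Then $\mathbb E\,\mathrm{err}\ge1/8$, so $\Pr(\mathrm{err}\ge1/40)\ge4/39>1/10$. On that event, the loss is at least $\delta H/720>\varepsilon$. Hence an $\varepsilon$-correct learner has $N>H\nu|A|/(64\delta^2)$. ∎

**Corollary 1.** Under (6) and for $0<\varepsilon\le1$, the worst-case sample complexities are as follows.

| Reward | Accepting sets | Sample complexity divided by $\lvert S\rvert\lvert A\rvert/\varepsilon^2$ |
|---|---|---|
| $R_{\rm ord}$ | arbitrary | $\tilde\Theta(H^3)$ |
| $R$ | disjoint | $\tilde\Theta(H^3+n^2H^2)$ |
| $R$ | overlap at most two, or arbitrary | $\tilde\Theta(nH^3)$ |
| $R_2$ | overlap at most two | $\tilde\Theta(H^3+n^2H^2)$ |

*Proof:* Combine Theorems 1 and 2. For the last lower bound, note that $R_2=R/2$ on disjoint instances, and apply Theorem 2 with accuracy $2\varepsilon$. ∎

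**Remark 1.** The lower bounds also apply to learning along trajectories, because each step can be simulated by one query. The upper bounds use the generative model, which removes the difficulty of exploration. Each reward is measured against its own optimum. The results are therefore compatible with the faster convergence observed for $n=2$ in [1].

## V. Conclusion

In the range (6), we determined the generative-model sample complexity of the reward in [1] up to logarithmic factors. Relative to a fixed visiting order, the memory vector costs a factor $1+n^2/H$ for disjoint accepting sets and a factor $n$ when overlaps are allowed. For overlaps of two, paying for each newly visited set recovers the first factor without changing which transitions are rewarded. We leave open the range $n>H/C$ and matching upper bounds for learning along trajectories.
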